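# On the Minimal Cost of Re-sequencing in Lossy Time-Sensitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive networks use re-sequencing buffers to restore packet order. Consider a flow with arrival curve $\alpha$ in a lossy network with jitter $V$ and reordering late time offset (RTO) $\lambda$. Mohammadpour and Le Boudec showed that the usual buffer needs a size of $\alpha(V+\lambda)$ and adds up to $\lambda$ to both worst-case delay and jitter. Along a path, these penalties add up. We determine how much of this cost is unavoidable, assuming deterministic devices, drift-free clocks, given delay bounds and an achievable arrival curve. First, for one buffer that sees only sequence numbers, sizes and arrival times, we obtain the exact trade-off between size, delay and jitter. The size needed in a lossless network remains sufficient, and a size of at most $\alpha(V)$ removes the jitter penalty. Then we consider a path of lossy elements with RTOs $\lambda_i$, each followed by a device that outputs packets in order, without synchronization or feedback. We give a scheme, with two header fields, that has the least possible worst-case delay. If every element either preserves order or is known only by its jitter, its penalty is exactly $\max_I\{\sum_{i\in I}\lambda_i-\alpha^{\downarrow}((|I|+1)L^{\min})\}$, where $I$ ranges over sets of elements, $\alpha^\downarrow$ is the pseudo-inverse of $\alpha$ and $L^{\min}$ is the minimum packet size. For arbitrary RTOs and concave $\alpha$, this formula is exact up to the jitter of one element. In particular, for a leaky-bucket flow of low enough rate, the penalty stays bounded as the path grows.

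## I. Introduction

Time-sensitive networks guarantee bounds on the delay and jitter of flows. Parallel switching fabrics and redundant paths can reorder packets, and a re-sequencing buffer is then needed. Such a buffer cannot tell a lost packet from a late one, so it waits for a timeout before giving up on it.

The worst-case theory of this buffer is due to Mohammadpour and Le Boudec [1]. The smallest safe timeout is the reordering late time offset (RTO) $\lambda$. Without losses, the required size is the reordering byte offset (RBO) $\pi$, and delay and jitter are unaffected. With losses, the required size is $\alpha(V+\lambda)$, and delay and jitter both grow by up to $\lambda$ [1, Theorems 2–4]. Every buffer on a path adds its own timeout.

These bounds are tight for the algorithm analyzed in [1]. The goal of this paper is to find the bounds that are tight over all algorithms. A first issue is which of the three penalties (size, jitter, delay) is really imposed by losses. A second issue is whether the delay penalty must be paid at every hop. A third issue is what information the buffers need to exchange.

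Our contributions are as follows. They concern deterministic devices with drift-free clocks, and flows with an achievable arrival curve.

On the first issue, we show that only the delay penalty is unavoidable. For a buffer that sees sequence numbers, sizes and arrival times, a size $B$, a delay bound $U$ and a jitter bound $J$ can be guaranteed together if and only if
$$B\ge\pi,\qquad U\ge\delta^{\max}+\lambda,\qquad J\ge V+[\lambda-\gamma(B)]^+$$
(Theorems 1 and 2, for $\lambda>0$). Here $\delta^{\max}$ is the delay bound of the network, and $\gamma(B)$ is the least time in which the source can emit more than $B$ bytes. Thus the size $\alpha(V+\lambda)$ can be replaced by $\pi$. Alternatively, the jitter $V+\lambda$ can be replaced by $V$, with a size of at most $\alpha(V)$.

On the second issue, we consider paths whose elements have given delay and RTO bounds, and whose devices output packets in order, with no synchronization or feedback. We give a scheme that minimizes the worst-case delay for all values of these bounds (Theorem 3). Its penalty has a closed form when each element either preserves order or is known only by its jitter. For other elements and concave $\alpha$, the same formula is exact up to the jitter of one element (Theorem 4). With one more header field, there is no jitter penalty (Corollary 2).

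On the third issue, we show that no header is needed to attain the closed form when $\alpha$ is concave and the elements are of the two types above. For other elements, the absence of headers can make the penalty grow linearly with the path length, whereas it is bounded with headers (Theorem 5 and Corollary 3).

Section II discusses related work and Section III gives the model. Section IV treats a single buffer and Section V treats a path. Section VI applies the results, and Section VII concludes. Proofs are in the appendix.

## II. Related Work

Early work on re-sequencing is stochastic, e.g. [2]. The RTO and RBO metrics come from [3], and their role in worst-case analysis was established in [1]. Thomas, Mifdaoui and Le Boudec [4] extend that analysis to packet replication and regulators, with the same timeout buffer. RFC 9550 [5] specifies timeout-based ordering functions for DetNet, and Piñero et al. [6] evaluate such functions in wireless networks.

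The mechanisms that we use have precedents. Declaring a packet lost when the buffer occupancy crosses a threshold appears in [7]. Holding packets to reduce jitter is the principle of playout buffers and dampers [8], [9], and Corollary 2 is an application of the damper idea. Flowlet switching [10] exploits the fact that sufficiently spaced packets cannot be reordered. RACK [11] uses transmission times to separate loss from reordering. The accounting in the first part of Theorem 5 is that of "shaping for free" [12]. Our lower bounds use the shifting technique of Lundelius and Lynch [13].

To our knowledge, no earlier work gives the optimal trade-off of Section IV, or the optimal end-to-end delay of Section V.

## III. Background Information

### A. Flows and Arrival Curves

A flow emits finitely many packets, numbered $1,2,\dots$, at times $A_1\le A_2\le\cdots$. It may start at any time. Packet $n$ has size $l_n\in[L^{\min},L^{\max}]$, with $L^{\min}>0$.

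The arrival curve $\alpha$ is finite, wide-sense increasing, left-continuous and unbounded, with $\alpha(0)=0$ and $\alpha(0^+)\ge L^{\max}$. Let $\alpha^{\downarrow}(x)=\inf\{t\ge0:\alpha(t)\ge x\}$. We use the arrival curve constraint in the form [1, Appendix A]
$$A_n-A_m\ge\alpha^{\downarrow}(l_m+\dots+l_n),\qquad m\le n.\tag{1}$$
We assume that $\alpha$ is *achievable*: for any sizes, the times $A_n=\alpha^{\downarrow}(l_1+\dots+l_n)$ satisfy (1). This holds for all concave curves, and for staircase curves with packets of constant size that divides the step. Packet-level arrival curves are the case $l_n=1$.

### B. Reordering Metrics

Let $E_n$ be the time at which packet $n$ leaves a system; lost packets are ignored in the following definitions. The *jitter* is the largest difference between the delays of two packets. The *RTO* is the smallest $\lambda\ge0$ such that $E_m-E_n\le\lambda$ whenever $m$ entered the system before $n$. The *RBO* is $\max_m\pi_m$, where $\pi_m$ is the total size of the packets that entered after $m$ and left strictly before $m$.

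### C. Re-sequencers

A *re-sequencer* is a deterministic, causal device: if two inputs agree before time $t$, so do the outputs. It is *correct* if it releases every packet that it receives, in finite time and in increasing order of sequence number. If packet $n$ arrives at $E_n$ and is released at $D_n$, the *content* at time $t$ is the sum of $l_n$ over the packets with $E_n\le t<D_n$.

Releases are instantaneous. Simultaneous events are allowed, and arrivals at time $t$ are processed before timers that expire at $t$.

We call the algorithm of [1] the *timeout buffer*. It releases a packet as soon as all smaller numbers have been released or given up. It gives up on the missing packets below a stored packet once the latter has waited for a time $T$. It discards packets on overflow.

### D. Notation List

- $[x]^+=\max(x,0)$.
- $g(k)=\alpha^{\downarrow}((k+1)L^{\min})$. Thus $g(0)=0$, and $A_n-A_m\ge g(n-m)$ for $m\le n$.
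- $\gamma(B)=\inf\{\alpha^{\downarrow}(x): x>B,\ x\text{ is a sum of packet sizes}\}$, with $\gamma(+\infty)=+\infty$.
- $H(s)=\sup_{k\ge0}\{ks-g(k)\}$, for $s\ge0$.

## IV. Optimal Dimensioning of One Re-sequencing Buffer

In this section, the flow crosses a lossy network and then a re-sequencer, which observes only sequence numbers, sizes and arrival times. An execution is *admissible* if it satisfies (1), its network delays lie in $[\delta^{\min},\delta^{\max}]$, its RTO is at most $\lambda$ and its RBO is at most $\pi$. Let $V=\delta^{\max}-\delta^{\min}$.

We take $\lambda$ and $\pi$ to be the suprema of the RTO and RBO over admissible executions, which does not change the admissible set. We assume $\lambda>0$, since otherwise no buffer is needed. If $n$ overtakes $m$, then $E_m-E_n\le V-(A_n-A_m)$. Hence
$$0<\lambda\le V-g(1),\qquad \pi\ge L^{\min}.\tag{2}$$

### A. The Push-out Buffer

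The *push-out buffer* has the same two parameters, $T$ and $B$, as the timeout buffer. At every time $t$, it performs three steps.

1. It stores the packets that arrive, and gives each a timer that expires at $t+T$.
2. If the timer of a stored packet $j$ expires, it releases, in order, all stored packets numbered $j$ or less.
3. While the content exceeds $B$, it releases the stored packet with the smallest number.

There are two differences from the timeout buffer. Being next in sequence is not a reason to leave, and overflow causes a release instead of a discard.

**Theorem 1.** *Let $T\ge\lambda$ and $B\ge\pi$. In every admissible execution, the push-out buffer is correct, its content is at most $B$, and every packet that is not lost satisfies*
$$\delta^{\min}+\min\{T,\gamma(B)\}\ \le\ D_n-A_n\ \le\ \delta^{\max}+T.$$
*In particular, the jitter is at most $V+[T-\gamma(B)]^+$.*

Appendix A gives the proof. Either cause of release shows that the missing packets are lost. Either cause also shows that the released packet was emitted long enough ago.

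**Corollary 1.** *With $T=\lambda$ and $B=\max\{\pi,\alpha(\lambda)\}$, the jitter is at most $V$, and the output has arrival curve $\alpha(t+V)$. Moreover $B\le\alpha(V)$.*

*Remark.* For lossy networks, [1] obtains size $\alpha(V+\lambda)$, jitter $V+\lambda$ and arrival curve $\alpha(t+V+\lambda)$. Corollary 1 removes $\lambda$ from all three, with the same worst-case delay. The price is that packets wait even when nothing is missing.

### B. Optimality

**Theorem 2.** *Consider any re-sequencer that is correct and has content at most $B\le+\infty$ in all admissible executions. Then:*

1. *$B\ge\pi$;*
2. *some admissible execution has a packet with delay at least $\delta^{\max}+\lambda$;*
3. *the supremum of the jitter over admissible executions is at least $V+[\lambda-\gamma(B)]^+$.*

Appendix B gives the proof. For item 3, a burst forces one packet out early, and a later loss forces another out late. Theorems 1 and 2 together give the region announced in Section I. For every feasible size, the push-out buffer with $T=\lambda$ minimizes delay and jitter at the same time.

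## V. Optimal Re-sequencing Along a Path

### A. Path Model

The flow now crosses devices $R_i$ and network elements $S_i$:
$$\text{source}\to R_0\to S_1\to R_1\to\cdots\to S_K\to R_K.$$
Element $S_i$ may lose any packets. It delays the others by amounts in $[\delta_i^{\min},\delta_i^{\max}]$, subject only to its RTO being at most $\lambda_i$. Here $0\le\lambda_i\le V_i=\delta_i^{\max}-\delta_i^{\min}$. The case $\lambda_i=0$ is an order-preserving element, and the case $\lambda_i=V_i$ is an element known only by its jitter. We write
$$\Delta_i=\sum_{h\le i}\delta_h^{\max},\qquad \lambda(I)=\sum_{i\in I}\lambda_i,\qquad V^*=\max\{V_i:\lambda_i>0\},$$
with $V^*=0$ if all $\lambda_i$ are zero.

A *scheme* is a choice of re-sequencers $R_0,\dots,R_K$ with unlimited storage. They may know all parameters, and may read and write headers of any length. They create no packets and receive no feedback. Each has a drift-free clock with an arbitrary, unknown offset.

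Every device must be correct for all flows that satisfy (1), all behaviours of the elements and all offsets. The *penalty* of a scheme is $\sup(D_n-A_n)-\Delta_K$, where $D_n$ is the release time at $R_K$ and the supremum is over all packets and executions. Let $P^*$ be the least penalty of any scheme.

*Remark.* The absence of synchronization matters. With a common clock and timestamps, $R_i$ could release each packet exactly $\delta_i^{\max}$ after it entered $S_i$, with no penalty. Also, the bounds of the elements are taken as given. If they depend on burstiness, they must be computed for the traffic that the devices produce.

### B. An Optimal Scheme

In the *gap scheme*, a device that releases packet $n$ writes two values in its header. These are the number $p$ of the packet that it released just before, and the time $u$ elapsed since then. The first packet that it releases is marked as such. Device $R_0$ forwards packets immediately.

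For $i\ge1$, device $R_i$ forwards a marked packet on arrival. It gives any other packet $n$ a timer of duration
$$w_n=\min\{\lambda_i,[V_i-u]^+\}.\tag{3}$$
It releases $n$ as soon as $n$ has arrived and $p$ has been released, or as soon as the timer of a stored packet $j\ge n$ expires. Packets that leave together do so in increasing order. The scheme does not need to know $\alpha$.

A *loss pattern* is a sequence $N_0\supseteq N_1\supseteq\dots\supseteq N_K$, where $N_i$ is the set of packets that reach $R_i$ and $N_0$ contains all packets. Let $F_0(n)=A_n$. For $n\in N_i$, let $p$ be the largest element of $N_{i-1}$ below $n$, and define
$$F_i(n)=\begin{cases}F_{i-1}(n)&\text{if there is no such }p,\\ \max\{F_{i-1}(n),\,F_i(p)\}&\text{if }p\in N_i,\\ \max\big\{F_{i-1}(n),\,\min\{F_{i-1}(n)+\lambda_i,\ F_{i-1}(p)+V_i\}\big\}&\text{if }p\notin N_i.\end{cases}\tag{4}$$

**Theorem 3.** *The gap scheme is correct. Fix emission times and sizes that satisfy (1), a loss pattern, and $n\in N_K$.*

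1. *With the gap scheme, $D_n\le F_K(n)+\Delta_K$ for all delays that the elements can apply.*
2. *With any scheme, $D_n\ge F_K(n)+\Delta_K$ when every element applies its maximum delay to all packets.*

*Hence the gap scheme has penalty $P^*$, and $P^*=\sup\,(F_K(n)-A_n)$ over all flows, loss patterns and packets.*

Appendix C gives the proof. Item 2 holds because, for any header contents, a device cannot distinguish a loss from a late packet in a time-shifted execution. The recursion (4) is monotone, so waiting longer upstream never helps.

### C. Value of the Optimal Penalty

Define
$$\Psi=\max_{I\subseteq\{1,\dots,K\}}\big\{\lambda(I)-g(|I|)\big\}.\tag{5}$$
For a given $|I|$, the best set consists of the elements with the largest RTOs, so $\Psi$ is computed by sorting.

**Theorem 4.**

1. *Every scheme has penalty at least $\Psi$. This remains true if any of $R_1,\dots,R_{K-1}$ are omitted.*
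2. *If $\lambda_i\in\{0,V_i\}$ for all $i$, then $P^*=\Psi$.*
3. *If $\alpha$ is concave, then $\Psi\le P^*\le\Psi+V^*$, for arbitrary $\lambda_i\in[0,V_i]$.*

Appendix D gives the proof. The idea is that each additional wait requires an additional lost packet, and the source needs a time $g(k)$ to supply $k$ of them and one survivor.

*Remark.* For $K=1$ and $\lambda_1=V_1$, we have $\Psi=[V_1-\alpha^{\downarrow}(2L^{\min})]^+$. This is the RTO bound of [1, Theorem 5], which (5) thus extends to a path.

*Remark.* An additive term is needed in item 3. Take $K=1$, $V_1=2\lambda_1$ and $g(k)=k\lambda_1$. Then $\Psi=0$, but losing packet 1 in (4) gives $P^*\ge\lambda_1=V^*/2$.

The optimal delay is compatible with the absence of a jitter penalty (Appendix E).

**Corollary 2.** *Let $P^*\le P<+\infty$. With one more header field, the gap scheme can be modified so that all end-to-end delays lie in $[\sum_i\delta_i^{\min}+P,\ \Delta_K+P]$. The jitter is then at most $\sum_iV_i$.*

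### D. Schemes Without Headers

A scheme is *header-free* if its devices observe only sequence numbers, sizes and arrival times. The *spacing scheme* with parameter $s\ge0$ is of this type. For $i\ge1$, device $R_i$ starts with a push-out buffer with $B=+\infty$ and
$$T_i=\min\{\lambda_i,[V_i-s]^+\}.$$
Every device, including $R_0$, ends with a FIFO spacer. The spacer releases each packet as early as possible, but at least $s$ after the previous one.

**Theorem 5.**

1. *The spacing scheme is correct and has penalty at most $H(s)+\sum_iT_i$. If $\alpha$ is concave and $\lambda_i\in\{0,V_i\}$ for all $i$, then for some $s$ its penalty equals $P^*=\Psi$.*
2. *If $g(k)\le k\tau$ for all $k$, then every header-free scheme has penalty at least $\sum_{i:\lambda_i>0}\lambda_i[1-\tau/V_i]^+$.*

Appendix F gives the proof. Item 1 holds because spacing is paid for once and shortens every timeout. Item 2 holds because the average spacing cannot exceed $\tau$.

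## VI. Application

### A. Long Paths

**Corollary 3.** *Consider $K$ identical elements with $0<\lambda\le V$. Let all packets have size $L$, and let $\alpha(t)=L(b+t/\tau)$ for $t>0$, with an integer $b\ge2$.*

1. *Timeout buffers that never discard, with one at the destination and any others placed between elements, have penalty at least $K\lambda$.*
2. *$P^*$ is bounded in $K$ if and only if $\tau\ge\lambda$. In that case $P^*\le(b-1)\lambda+V$, and $P^*=\min\{K,b-1\}\lambda$ if $\lambda=V$.*
3. *The least penalty of header-free schemes is bounded in $K$ if and only if $\tau\ge V$. In that case it is at most $(b-1)V$.*

Appendix G gives the proof.

*Example.* Take $K=10$, $\lambda=V=100\,\mu$s, $b=3$ and $\tau=1$ ms. Timeout buffers add at least 1 ms to the worst-case delay. The optimum is $200\,\mu$s, and spacing with $s=100\,\mu$s attains it without headers.

### B. Automotive Network

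We revisit the first case study of [1], with losses. A flow of 64-byte packets, with burst 6400 bytes and rate 6400 bytes/s, crosses two switches. We keep the element bounds of [1] and replace its buffers by push-out buffers with the same timeouts.

| Placement | Buffer | Delay bound (µs) | Jitter bound (µs) |
|---|---|---|---|
| No re-sequencing [1] | – | 95.22 | 92.69 |
| Destination only | Timeout [1] | 124.72 | 122.19 |
| Destination only | Push-out | 124.72 | 92.69 |
| After both fabrics | Timeout [1] | 99.22 | 96.69 |
| After both fabrics | Push-out | 97.20 | 92.69 |

At the destination, we use $T=29.49\,\mu$s and $B=6400$ bytes, as in [1]. Since $\gamma(B)=10$ ms exceeds $T$, Theorem 1 gives no jitter penalty.

For the second placement, we apply Theorem 1 from the input of each fabric, where packets are in order. Gaps in the numbering do not affect the push-out buffer. A fabric has jitter $1.5\,\mu$s and RTO $0.988\,\mu$s. At 1 Gb/s, packets enter it at least $0.512\,\mu$s apart, so its RBO is at most 128 bytes and $\gamma(128)\ge1.024\,\mu$s.

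A buffer of 128 bytes therefore adds no jitter, and the downstream queuing bounds keep their lossless values. Only the two timeouts are added to the delay.

## VII. Conclusion

We have separated the cost of re-sequencing under losses from the cost of one particular algorithm. A single buffer must add the RTO to the worst-case delay. It needs no more space than in a lossless network, and with a size of at most $\alpha(V)$ it adds no jitter. On a path of in-order devices without synchronization or feedback, the gap scheme minimizes the worst-case delay, and its penalty can stay bounded as the path grows.

When $0<\lambda_i<V_i$, we have not obtained a closed form for $P^*$, nor the exact header-free optimum. Clock drift, and intermediate devices that act on packets without restoring their order, also remain to be studied.

## Appendix: Proofs

### A. Proof of Theorem 1 and Corollary 1

Step 3 keeps the content at most $B$. Step 2 gives $D_n\le E_n+T\le A_n+\delta^{\max}+T$. Suppose that $n$ is released at time $t$, and let $m<n$ be a packet that is not lost.

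*Release by step 2.* Then $t=E_j+T$ for some $j\ge n$. The RTO bound gives $E_m\le E_j+\lambda\le t$. Also,
$$t\ge A_j+\delta^{\min}+T\ge A_n+\delta^{\min}+T.$$

*Release by step 3.* The stored packets have numbers at least $n$, arrived by time $t$, and have total size greater than $B$. If $E_m>t$, they all count in $\pi_m$, so that $\pi_m>B\ge\pi$, a contradiction. Let $j$ be the largest stored number. Then $l_n+\dots+l_j>B$, and (1) gives
$$t\ge A_j+\delta^{\min}\ge A_n+\gamma(B)+\delta^{\min}.$$

In both cases, $m$ has arrived by time $t$. Both steps release smaller numbers first, so $m$ leaves before $n$. This proves correctness, and the two displays give the lower bound on the delay.

For the corollary, $x>\alpha(\lambda)$ implies $\alpha^{\downarrow}(x)\ge\lambda$. Thus $\gamma(B)\ge\lambda$ and the jitter is at most $V$. A system with jitter at most $V$ transforms the arrival curve $\alpha(t)$ into $\alpha(t+V)$ [1, Lemma 1], and losses only remove packets.

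Finally, let $n$ be the largest packet that overtakes a packet $m$. Then $A_n-A_m<V$, so (1) gives $l_m+\dots+l_n\le\alpha(V)$. Hence $\pi\le\alpha(V)$. Since $\lambda\le V$, we obtain $B\le\alpha(V)$. ∎

### B. Proof of Theorem 2

*Item 1.* Just before $E_m$, all packets counted in $\pi_m$ must be stored. Taking the supremum over $m$ and over executions gives $B\ge\pi$.

*Item 2.* We show more. Any admissible execution with $M\ge0$ packets can be extended, without changing their release times, so that a further packet has delay at least $\delta^{\max}+\lambda$.

Choose $t_0$ later than all these release times. Choose it also so large that two packets of size $L^{\min}$, emitted at $t_0$ or later and $g(1)$ apart, respect (1). Let $e=t_0+g(1)+\delta^{\max}$, and consider two extensions by such packets.

- In $X$, packets $M+1$ and $M+2$ are emitted at $t_0$ and $t_0+g(1)$. The first is lost, and the second arrives at $e$.
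- In $Y$, both are emitted $V$ later. Packet $M+2$ arrives at $e$, and packet $M+1$ arrives at $e+\lambda$.

Execution $X$ is admissible. In $Y$, packet $M+2$ has delay $\delta^{\min}$, and packet $M+1$ has delay $\delta^{\min}+g(1)+\lambda$. The new packets contribute an RTO of $\lambda$ and an RBO of $L^{\min}$. By (2), $Y$ is admissible.

The two inputs agree before $e+\lambda$. In $Y$, packet $M+2$ cannot leave before that time, so it cannot in $X$ either. Its delay in $X$ is thus at least $\delta^{\max}+\lambda$. By causality, the first $M$ release times are unchanged.

*Item 3.* Let two packets of size $L^{\min}$ arrive in order, $V+g(1)$ apart. Their network delays can be $(\delta^{\min},\delta^{\max})$ or $(\delta^{\max},\delta^{\min})$, and both executions are admissible. The holding times $h_1,h_2$ are the same in both. The two jitters are $|h_2-h_1+V|$ and $|h_2-h_1-V|$, and one of them is at least $V$.

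Now let $B$ be finite, let $x=l_1+\dots+l_M>B$, and let $\varepsilon>0$. Emit packet $n$ at $\alpha^{\downarrow}(l_1+\dots+l_n)+n\varepsilon$, with network delay $\delta^{\min}$. This is admissible because $\alpha$ is achievable.

Since $x>B$, some packet has left by time $E_M$. Its delay is at most $\delta^{\min}+\alpha^{\downarrow}(x)+M\varepsilon$. Extending the execution as in item 2 gives a jitter of at least $V+\lambda-\alpha^{\downarrow}(x)-M\varepsilon$. Let $\varepsilon\to0$ and take the infimum of $\alpha^{\downarrow}(x)$. ∎

### C. Proof of Theorem 3

From now on, $x_i(n)$ is the time at which $R_i$ releases packet $n$. We use the following operation.

*Shifting.* To shift an execution by $\theta$ up to $R_j$, delay all emissions by $\theta$, set the clocks of $R_0,\dots,R_j$ back by $\theta$, and keep the delays and losses of $S_1,\dots,S_j$. These devices see the same local histories as before. Hence $R_j$ outputs the same packets, with the same headers, $\theta$ later.

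*Correctness.* Assume that $R_{i-1}$ is correct, and let $E_n$ denote arrival times at $R_i$. Let $j$ have header $(p,u)$, and let $m<j$ also reach $R_i$. Then $m\le p$, so $m$ entered $S_i$ at least $u$ before $j$. Thus $E_m-E_j\le\min\{\lambda_i,V_i-u\}\le w_j$.

When the timer of $j$ expires, all smaller packets that reach $R_i$ have therefore arrived, and the resulting releases are in order. A marked packet has no smaller packet in $N_{i-1}$. A packet released because its predecessor $p$ has left is also in order, since no element of $N_{i-1}$ lies between them. Finally, timers ensure that every packet leaves.

*Item 1.* We prove $x_i(n)\le F_i(n)+\Delta_i$ by induction on $i$ and then on $n$. It holds for $i=0$. We have $E_n\le x_{i-1}(n)+\delta_i^{\max}$, and the three cases of (4) are as follows.

- If there is no $p$, then $x_i(n)=E_n$.
- If $p\in N_i$, then $x_i(n)\le\max\{E_n,x_i(p)\}$.
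- If $p\notin N_i$, then $x_i(n)\le E_n+w_n$.

For the third case, $u=x_{i-1}(n)-x_{i-1}(p)$ gives
$$x_{i-1}(n)+w_n=\max\big\{x_{i-1}(n),\ \min\{x_{i-1}(n)+\lambda_i,\ x_{i-1}(p)+V_i\}\big\}.\tag{6}$$
All these expressions are increasing in the release times, so the induction hypothesis gives the claim.

*Item 2.* Let $X$ be the execution with maximum delays, for any scheme. We prove $x_i(n)\ge F_i(n)+\Delta_i$ by the same induction. It holds for $i=0$. We have $x_i(n)\ge E_n=x_{i-1}(n)+\delta_i^{\max}$, and $x_i(n)\ge x_i(p)$ if $p\in N_i$. This settles the first two cases.

Suppose $p\notin N_i$. Let $u=x_{i-1}(n)-x_{i-1}(p)\ge0$, and define $w_n$ by (3). By (6), it suffices to show that $x_i(n)\ge E_n+w_n$. We may assume $w_n>0$.

Construct $Y$ by shifting $X$ by $V_i$ up to $R_{i-1}$. Let $S_i$ deliver the packets of $N_i$ with delay $\delta_i^{\min}$, so that they reach $R_i$ at the same times as in $X$. Let it also deliver $p$, at time $E_n+w_n$.

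The delay of $p$ is $\delta_i^{\min}+u+w_n\le\delta_i^{\max}$. Only packets numbered $n$ or more can overtake $p$, and they arrive at $E_n$ or later. No other packet is overtaken. The RTO is thus at most $w_n\le\lambda_i$, and $Y$ is a valid execution.

The inputs of $R_i$ in $X$ and $Y$, including headers, agree before $E_n+w_n$. In $Y$, packet $n$ cannot leave before that time, so it cannot in $X$. ∎

### D. Proof of Theorem 4

*Item 1.* The devices that are present divide the path into blocks of consecutive elements. Fix $I$ and let $k=|I|$. The source emits $k+1$ packets of size $L^{\min}$, at times $A_n=g(n-1)$. In execution $X$, all delays are maximal, and each block that meets $I$ loses the smallest packet that enters it. At most $k$ packets are lost.

We claim that each device $R_j$ that is present releases its smallest packet no earlier than $\Delta_j+\lambda(I\cap[1,j])$. This is clear for $R_0$, and it carries over any block that does not meet $I$.

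Consider a block $Q$ that meets $I$. Let $m$ be the smallest packet entering it, at time $x$, and let $\Lambda=\lambda(I\cap Q)$. Construct $Y$ by shifting $X$ by $\Lambda$ up to the device before $Q$. In $Y$, the block loses nothing. Each element $h\in I\cap Q$ delays $m$ by $\delta_h^{\max}$, and all other packets by $\delta_h^{\max}-\lambda_h$. The other elements of $Q$ apply their maximum delay.

In each element $h$, delays differ by at most $\lambda_h$, so its RTO bound holds for any input order. The device after $Q$ receives the same input as in $X$, except that $m$ arrives at $x+\Lambda+\sum_{h\in Q}\delta_h^{\max}$. It cannot release $m+1$ before that time in $Y$, hence not in $X$. This proves the claim.

The smallest packet that reaches $R_K$ is emitted by time $g(k)$. Its delay is at least $\Delta_K+\lambda(I)-g(k)$.

*Item 2.* Define
$$U_i(n)=\max\{A_{n-|I|}+\lambda(I): I\subseteq\{1,\dots,i\},\ |I|<n\}.$$
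This is increasing in $i$ and $n$. We show $F_i(n)\le U_i(n)$ by induction. The first two cases of (4) follow from monotonicity, and so does the third if $\lambda_i=0$. In the third case with $\lambda_i=V_i$, we use $p\le n-1$:
$$F_i(n)\le\max\{U_{i-1}(n),\ U_{i-1}(n-1)+\lambda_i\}\le U_i(n).$$
Since $A_{n-|I|}\le A_n-g(|I|)$, we get $F_K(n)-A_n\le\Psi$. Theorem 3 and item 1 give $P^*=\Psi$.

Item 3 uses the following form of Fenchel duality.

**Lemma 1.** *If $\alpha$ is concave, there is an $s\ge0$ such that $H(s)+\sum_i[\lambda_i-s]^+\le\Psi$.*

*Proof.* The function $\alpha^{\downarrow}$ is convex. Hence $d_k=g(k)-g(k-1)$ is nonnegative and increasing in $k\ge1$; set $d_0=0$. Sort the RTOs as $\lambda_{(1)}\ge\dots\ge\lambda_{(K)}$, and set $\lambda_{(K+1)}=0$. Let $q$ be the largest $k\in\{1,\dots,K\}$ with $\lambda_{(k)}>d_k$, or $0$ if there is none. Take $s=\max\{d_q,\lambda_{(q+1)}\}$.

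Then $d_q\le s\le d_{q+1}$, so $H(s)=qs-g(q)$. Also $\lambda_{(k)}\ge s$ for $k\le q$, and $\lambda_{(k)}\le s$ for $k>q$. Therefore
$$H(s)+\sum_i[\lambda_i-s]^+=\sum_{k\le q}\lambda_{(k)}-g(q)\le\Psi.\qquad∎$$

*Item 3.* Take this $s$, and let $G_n=\max_{m\le n}\{A_m+(n-m)s\}$. By (1),
$$A_n\le G_n\le A_n+H(s),\qquad G_n-G_m\ge(n-m)s\quad(m\le n).\tag{7}$$
Let $z_i(n)=F_i(n)-G_n-\sum_{h\le i}[\lambda_h-s]^+$. By Theorem 3, Lemma 1 and (7), it suffices to show that $z_K(n)\le V^*$.

For $j\in N_i$, let $c_i(j)$ be the number of consecutive packets just below $j$ that are not in $N_i$. For $n\in N_i$, define
$$\varphi_i(n)=\max_{j\in N_i,\ j\le n}\Big\{\min\{V^*,\,s\,c_i(j)\}-s\,\big|N_i\cap(j,n]\big|\Big\}.$$
Then $0\le\varphi_i(n)\le V^*$. With $p$ as in (4), we need three facts.

- (a) $\varphi_i(n)\ge\varphi_{i-1}(n)$.
- (b) If $p\in N_i$, then $\varphi_i(n)\ge\varphi_i(p)-s$.
- (c) Suppose $p\notin N_i$. If $s(n-p)\le V^*$, then $\varphi_i(n)\ge\varphi_{i-1}(n)+s$. Otherwise $\varphi_i(n)=V^*$.

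For (a), map each $j\in N_{i-1}$ with $j\le n$ to $j'=\min(N_i\cap[j,n])$. Then $c_i(j')\ge c_{i-1}(j)$ and $|N_i\cap(j',n]|\le|N_{i-1}\cap(j,n]|$. So the term of $j'$ in $\varphi_i(n)$ is at least the term of $j$ in $\varphi_{i-1}(n)$.

Fact (b) holds because $N_i\cap(p,n]=\{n\}$.

For (c), note that $c_{i-1}(n)=n-p-1$ and $c_i(n)\ge n-p$. The term $j=n$ therefore increases by at least $s$ if $s(n-p)\le V^*$, and equals $V^*$ otherwise. For $j\le p$, the lost packet $p$ lies in $[j,n]$. The inequality between cardinalities in (a) is then strict, so these terms also increase by at least $s$.

We now prove $z_i(n)\le\varphi_i(n)$ by induction on $i$ and then on $n$. For $i=0$, we have $z_0(n)\le0$. For $i\ge1$, we use (4) and (7) in four cases.

- There is no $p$, or $p\notin N_i$ and $\lambda_i=0$. Then $z_i(n)\le z_{i-1}(n)$, and (a) applies.
- $p\in N_i$. Then $z_i(n)\le\max\{z_{i-1}(n),z_i(p)-s\}$, and (a) and (b) apply.
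- $p\notin N_i$, $\lambda_i>0$ and $s(n-p)\le V^*$. Then $z_i(n)\le z_{i-1}(n)+\lambda_i-[\lambda_i-s]^+\le z_{i-1}(n)+s$, and (c) applies.
- $p\notin N_i$, $\lambda_i>0$ and $s(n-p)>V^*$. Since $V_i\le V^*$,
$$z_i(n)\le\max\{z_{i-1}(n),\ z_{i-1}(p)+V_i-s(n-p)\}\le V^*=\varphi_i(n).$$

Hence $z_K(n)\le V^*$. ∎

### E. Proof of Corollary 2

Each device adds to the new field the time for which it held the packet. Let $W_n$ be the total, and let $\eta_n\in[\sum_i\delta_i^{\min},\Delta_K]$ be the time spent in the elements. The gap scheme releases $n$ at $D_n=A_n+\eta_n+W_n\le A_n+\Delta_K+P$.

Device $R_K$ now holds $n$ until
$$D_n+[P-W_n]^+=A_n+\eta_n+\max\{W_n,P\},$$
or until the previous packet has left, if that is later. The displayed time lies between $A_n+\sum_i\delta_i^{\min}+P$ and $A_n+\Delta_K+P$. The upper bound is increasing in $n$, so waiting for the previous packet preserves it. ∎

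### F. Proof of Theorem 5

*Item 1.* Packets enter $S_i$ in order and at least $s$ apart, so their RTO is at most $T_i$. Correctness follows as in Appendix A.

With $G_n$ as in (7), we show $x_i(n)\le G_n+\Delta_i+\sum_{h\le i}T_h$. For $i=0$, the spacer gives $x_0(n)=G_n$. For $i\ge1$, packet $n$ leaves the push-out buffer by time $x_{i-1}(n)+\delta_i^{\max}+T_i$, which satisfies the bound. The spacer may hold it until $x_i(m)+s$, where $m$ is the previous packet. This also satisfies the bound, by induction on $n$ and because $G_m+s\le G_n$.

By (7), the penalty is at most $H(s)+\sum_iT_i$. If $\lambda_i\in\{0,V_i\}$, then $T_i=[\lambda_i-s]^+$. Lemma 1 and Theorem 4 give the second statement.

*Item 2.* Let the scheme have a finite penalty $P$. The source emits $M\ge2$ packets of size $L^{\min}$ at intervals of $\tau$, which satisfies (1). Let $X$ be the lossless execution with maximum delays. In $X$, let $u_i(n)=x_i(n)-x_i(n-1)$. We have $x_i(1)\ge A_1+\Delta_i$ and $x_i(M)\le A_M+\Delta_i+P$. So the mean of $u_i(n)$ over $n=2,\dots,M$ is at most $\tau+P/(M-1)$.

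Let $Z_n$ be the execution in which $S_1$ loses all packets but $n$, and all delays are maximal. We claim that, in $Z_n$, device $R_i$ holds $n$ for at least $w=\min\{\lambda_i,[V_i-u_{i-1}(n)]^+\}$.

Assume $w>0$. Shift $X$ up to $R_{i-1}$ so that packet $n$, with delay $\delta_i^{\min}$, reaches $R_i$ at the same time as in $Z_n$. Let $S_i$ deliver $n-1$ a time $w$ after $n$, and lose all other packets. The delay of $n-1$ is $\delta_i^{\min}+u_{i-1}(n)+w\le\delta_i^{\max}$ and the RTO is $w$, so this execution is valid. As there are no headers, $R_i$ has the same input as in $Z_n$ until $n-1$ arrives. The claim follows.

Let $I=\{i:\lambda_i>0,\ V_i>\tau\}$. For $i\in I$, we have $w\ge\lambda_i(1-u_{i-1}(n)/V_i)$, because $\lambda_i\le V_i$. Hence
$$P\ge\sum_{i\in I}\lambda_i\big(1-u_{i-1}(n)/V_i\big),\qquad n=2,\dots,M.$$
Average over $n$ and let $M\to\infty$. ∎

### G. Proof of Corollary 3

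*Item 1.* The source can emit two packets together. With equal delays, they reach any block together. A block of $k$ elements can then make the first one late by $k\lambda$, so the buffer after it needs a timeout of at least $k\lambda$. Now let $S_1$ lose packet 1, and give packet 2 maximum delays. Packet 2 waits for the full timeout at every buffer, hence for at least $K\lambda$ in total.

*Item 2.* Here $g(k)=\tau[k+1-b]^+$, so
$$\Psi=\min\{K,b-1\}\,\lambda+[K-b+1]^+[\lambda-\tau]^+.$$
Theorem 4 gives the claims.

*Item 3.* If $\tau\ge V$, take $s=V$ in item 1 of Theorem 5. Then all $T_i$ vanish and $H(V)=(b-1)V$. If $\tau<V$, item 2 of Theorem 5 gives a penalty of at least $K\lambda(1-\tau/V)$. ∎
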